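# A SHORT PROOF OF THE REGRET LOWER BOUND FOR DISTRIBUTED VOTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents sees only its own preferences for $K$ candidates and casts at most one vote. Auer and Cesa-Bianchi proved that, whatever randomized rules the agents follow, the expected total preference of the plurality winner can fall $\Omega(\sqrt{KN})$ short of the optimum. We give a proof of this theorem that takes less than a page and uses only a union bound and two moments of a sum of random signs. It yields a better constant on a wider range of parameters. We also shorten the proof of the accompanying upper bound. Finally, a separate argument gives the lower bound $\Omega(\sqrt{KN\ln K})$ that they conjectured.

**Mathematics Subject Classification.** 68W15, 91B12.

## INTRODUCTION

We consider the election problem of Auer and Cesa-Bianchi [2]. Agent $i$ has a preference $x_{i,j}\in[0,1]$ for candidate $j$ and votes without knowing the preferences of the other agents. The candidate with the most votes wins. The regret is the expected amount by which the winner's total preference falls short of the largest total preference.

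The linear voting scheme of [2] achieves regret $O(\sqrt{KN\ln K})$ with one vote per agent. The main theorem of that paper, and by far the hardest, says that no strategy does much better. Precisely, for $K\ge768$ and $N\ge K^3/64$, every randomized nonuniform single-vote strategy has regret at least $D\sqrt{KN}$ on some table of $\{0,1\}$ preferences, for a constant $D>1/2500$ [2, Th. 3.3]. The proof first shows that a good strategy must spread its votes evenly. It then sorts the voters into four groups by their voting probabilities and variances, and treats small and large variance separately. Both stages rely on the Berry–Esseen theorem.

In Theorem 3.1 we prove this result with $D=1/192$, for all $K\ge96$ and $N\ge K$. We hide two candidates at random, divide the voters into blocks of about $K/48$, and let a fair coin decide which of the two each block prefers. Most blocks vote for neither candidate, *whichever way their coin falls*. The coins of these blocks largely decide which candidate is better, yet they have no effect on which gets more votes. The whole proof is in Section 3.1 and uses no other result of this paper.

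We keep from [2] the idea of comparing two candidates concealed among large sets of decoys. Averaging over inputs while fixing the algorithm's coins goes back to Yao [10]. Repeating a random sign over a block and applying Khintchine's inequality is a familiar device in online learning; see Kanade *et al.* [8] for a distributed example. The uncertainty of a sum whose terms are not revealed by the messages also drives lower bounds in local privacy (see, *e.g.*, Hsu *et al.* [7]). Voters who send the same message on two inputs appear in lower bounds for deterministic voting protocols, such as [4, Lem. A.1]. Our contribution is a combination of these ideas that makes it unnecessary to study the distribution of the vote counts.

The closest alternative approach comes from distributed estimation, where one must find a slightly biased coordinate from short messages (Shamir [9]). Acharya *et al.* [1, Th. B.1] prove a sharp noninteractive lower bound for this family of distributions. Combined with a concentration bound for the total preferences, their argument also gives regret $\Omega(\sqrt{KN})$. That route needs a change of measure and a sub-Gaussian inequality limiting what a message reveals. Section 3.1 needs neither of these, nor any concentration bound.

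We add two complements. Section 2 proves the upper bound [2, Th. 2.2] in a few lines, with the constant 4 replaced by 2. Section 3.2 applies the method of [1] to blocks of voters and obtains the bound $\Omega(\sqrt{KN\ln K})$ conjectured in [2]. This includes the order of magnitude, though not the constants, of the lower bound [2, Th. 3.2] for the linear scheme.

## 1. NOTATION

Agent $i$, also called a voter, has the preference vector $\mathbf x_i=(x_{i,1},\dots,x_{i,K})$. It *approves* $j$ if $x_{i,j}=1$. We write $G_j=\sum_{i=1}^N x_{i,j}$ and $G_{\rm best}=\max_jG_j$.

A *strategy* $\mathbf A$ gives each voter its own rule for computing a ballot from its preference vector and a private random seed. It is *single-vote* if every ballot names at most one candidate. Let $V_j$ be the number of votes for $j$, let $W$ be the elected candidate, and put $G_{\mathbf A}=G_W$. The *regret* on a given table of preferences is $G_{\rm best}-\mathbb E[G_{\mathbf A}]$.

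Unless stated otherwise, $W$ maximizes $V_j$. In [2] ties are broken arbitrarily, and the proof of the general lower bound there resolves them against the strategy. In Section 3.1 ties may be broken by any priority order on the candidates, fixed or random, chosen independently of the preferences. This includes uniformly random tie-breaking. It also implies the bound when ties are resolved against the strategy, since that can only increase the regret. Section 2 and Theorem 3.3(a) allow any tie-breaking rule based on the ballots.

## 2. THE REGRET OF THE LINEAR VOTING SCHEME

In the scheme $\mathrm{LVS}(\lambda)$ of [2], voter $i$ votes for $j$ with probability $\lambda x_{i,j}$, independently of the other voters. For $\lambda=1/K$ this can be done with a single vote. We use the standard maximal inequality (see, *e.g.*, [3, Sect. 2.5]) in the following form.

**Lemma 2.1.** *Let $U_1,\dots,U_M$ be bounded random variables with $\mathbb E[e^{U_j}]\le1$ for all $j$. Then $\mathbb E[U_J]\le\ln M$ for every random index $J$.*

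*Proof.* By Jensen's inequality, $e^{\mathbb E[U_J]}\le\mathbb E[e^{U_J}]\le\sum_j\mathbb E[e^{U_j}]\le M$. $\square$

**Theorem 2.2.** *For $0<\lambda\le1$, $N\ge1$, $K>1$, and any preferences in $[0,1]$,*
$$G_{\rm best}-\mathbb E[G_{\mathrm{LVS}(\lambda)}]\le2\sqrt{(G_{\rm best}/\lambda)\ln K}.$$

*Proof.* The regret is at most $G_{\rm best}$, so we may assume $\lambda G_{\rm best}\ge\ln K$. Then $\theta=\sqrt{(\ln K)/(\lambda G_{\rm best})}\le1$, so $e^\theta-1\le\theta+\theta^2$ and
$$\mathbb E[e^{\theta V_j}]=\prod_{i=1}^N\bigl(1+\lambda x_{i,j}(e^\theta-1)\bigr)\le\exp\bigl(\theta\lambda G_j+\theta^2\lambda G_{\rm best}\bigr)=Ke^{\theta\lambda G_j}.$$
Lemma 2.1 with $U_j=\theta(V_j-\lambda G_j)-\ln K$ gives $\mathbb E[V_W-\lambda G_W]\le2(\ln K)/\theta$. Since $\mathbb E[V_W]\ge\max_j\mathbb E[V_j]=\lambda G_{\rm best}$, the claim follows on dividing by $\lambda$. $\square$

In particular, the regret of $\mathrm{LVS}(1/K)$ is at most $2\sqrt{KN\ln K}$.

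## 3. OPTIMALITY OF THE LINEAR VOTING SCHEME

In both parts of this section we draw a random table of preferences, independently of the voters' seeds, and bound the average regret from below. Some fixed table then has at least that regret.

### 3.1. AN ELEMENTARY LOWER BOUND FOR ALL SINGLE-VOTE STRATEGIES

**Theorem 3.1.** *Let $K\ge96$ and $N\ge K$. For every randomized nonuniform single-vote strategy $\mathbf A$ there are $\mathbf x_1,\dots,\mathbf x_N\in\{0,1\}^K$ such that*
$$G_{\rm best}-\mathbb E[G_{\mathbf A}]\ge\frac{\sqrt{KN}}{192}.$$

*Proof.* Let $k=\lfloor K/2\rfloor$, $h=\lfloor K/96\rfloor$ and $n=\lfloor N/(2h)\rfloor$. Note that $48h\le k$.

*The preferences.* Permute the candidates uniformly at random. Call the first two $a$ and $b$, and call the next two groups of $k-1$ candidates $C$ and $C'$. Fix $n$ disjoint blocks of $2h$ voters, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $t$, the first $h$ voters approve $C$ and the other $h$ approve $C'$. In addition, all of them approve $a$ if $\sigma_t=1$, and $b$ if $\sigma_t=-1$. All other preferences are $0$. With $S=\sigma_1+\dots+\sigma_n$ we have
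$$G_a=hn+hS,\qquad G_b=hn-hS,\qquad G_j\le hn\quad(j\ne a,b).\tag{1}$$

*Few blocks can vote for $a$ or $b$.* Let $\omega$ denote all the randomness except the signs: the permutation, the seeds and the priority order. Given $\omega$, the ballots of block $t$ are a function of $\sigma_t$. Call the block *active* if, for at least one of the two values of $\sigma_t$, one of its members votes for $a$ or $b$. The set $L$ of active blocks depends only on $\omega$.

Fix a voter in block $t$ and a value of $\sigma_t$. Condition on this voter's seed and on the set of $k$ candidates it approves; these determine its ballot. One of $a,b$ is still uniformly distributed in that set, and the other is uniformly distributed among the $K-k\ge k$ remaining candidates. So the ballot names $a$ or $b$ with probability at most $1/k$. A union bound over $2h$ voters and two values of the sign gives
$$\mathbb E|L|\le n\cdot\frac{4h}{k}\le\frac n{12}.\tag{2}$$

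*The regret.* Let $\tau=1$ if $b$ finishes ahead of $a$ (by votes, and then by priority), and let $\tau=-1$ otherwise. If $\tau S>0$, the better of $a$ and $b$ is not elected. Hence, by (1),
$$G_{\rm best}-G_{\mathbf A}\ge h\max\{\tau S,0\}=\frac h2\bigl(|S|+\tau S\bigr).\tag{3}$$
Given $\omega$, the counts $V_a$ and $V_b$, and therefore $\tau$, depend only on the signs of the active blocks. Thus $\mathbb E[\tau\sigma_t\mid\omega]=0$ for $t\notin L$. Writing $S_L=\sum_{t\in L}\sigma_t$, we get from the Cauchy–Schwarz inequality and (2)
$$\mathbb E[\tau S]=\mathbb E[\tau S_L]\ge-\sqrt{\mathbb E[S_L^2]}=-\sqrt{\mathbb E|L|}\ge-\sqrt{n/12}.$$
On the other hand, $\mathbb E[S^2]=n$ and $\mathbb E[S^4]=3n^2-2n\le3n^2$. Hölder's inequality $(\mathbb E[S^2])^3\le(\mathbb E|S|)^2\,\mathbb E[S^4]$ then gives $\mathbb E|S|\ge\sqrt{n/3}=2\sqrt{n/12}$. Taking expectations in (3), and using $n\ge N/(4h)$ and $h\ge K/192$, we obtain
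$$\mathbb E[G_{\rm best}-G_{\mathbf A}]\ge\frac h2\sqrt{\frac n{12}}\ge\sqrt{\frac{hN}{192}}\ge\frac{\sqrt{KN}}{192}.\qquad\square$$

The restriction to one vote was used only in (2). The same proof therefore handles several votes, a case left open in [2].

**Corollary 3.2.** *Let $q\ge1$ be an integer, $K\ge96q$ and $N\ge K$. Suppose that each voter, on every preference vector, votes for at most $q$ candidates in expectation. Then the regret is at least $\sqrt{KN/q}\,/192$ on some table of $\{0,1\}$ preferences.*

*Proof.* A voter now names $a$ or $b$ with probability at most $q/k$. Take $h=\lfloor K/(96q)\rfloor\ge K/(192q)$. Then $4hq/k\le1/12$, so $\mathbb E|L|\le n/12$ and the rest of the proof applies. $\square$

By Theorem 2.2, $\mathrm{LVS}(q/K)$ attains this bound up to a factor $O(\sqrt{\ln K})$.

### 3.2. A LOWER BOUND WITH THE LOGARITHMIC FACTOR

The next result goes beyond [2, Th. 3.3] and uses heavier tools. Here the winner need not be chosen by plurality.

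**Theorem 3.3.** *Let $K\ge768$ and $N\ge K\ln K$, and let $\mathbf A$ be a randomized nonuniform single-vote strategy.*

*(a) If $W$ is any randomized function of the ballots, the regret is at least $\sqrt{KN}/26$ on some table of $\{0,1\}$ preferences.*

*(b) If $W$ is any randomized function of $(V_1,\dots,V_K)$, the regret is at least $\sqrt{KN\ln K}/100$ on some such table.*

Part (b) covers plurality with the tie-breaking of Section 3.1, and so proves the conjecture of [2]. It rests on the observation that the vote counts of a block of $\Theta(K)$ voters take only $O(K)$ bits to describe, whereas its ballots take $\Theta(K\ln K)$ bits.

The following lemma adapts the argument of [1, Th. B.1]. Inequality (4) in its proof is a form of the known level-1 inequality (compare [5, Lem. 14]). We also use Hoeffding's lemma [6]: if $X\in[-1,1]$, then $\mathbb E[e^{\theta(X-\mathbb EX)}]\le e^{\theta^2/2}$ for all real $\theta$.

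**Lemma 3.4.** *Let $K\ge768$ and fix $n$ disjoint blocks of $m$ voters. Let $Y_t$ be a function of the ballots of block $t$ that takes at most $M$ values. Suppose that $W$ is a randomized function of $Y_1,\dots,Y_n$ and of the ballots cast outside the blocks. If*
$$r\ge64,\qquad r\ln M\le K,\qquad r\ln K\le8n,$$
*then the regret is at least $\frac m{25}\sqrt{rn\ln K}$ on some table of $\{0,1\}$ preferences.*

*Proof.* Let $\varepsilon=\sqrt{r\ln K/(8n)}\le1$. Given $\xi_1,\dots,\xi_n\in\{-1,1\}^K$, give every voter in block $t$ the preference $(1+\xi_{t,j})/2$ for candidate $j$. Voters outside the blocks get the zero vector. Under $\mathbb P_0$, let all the signs $\xi_{t,j}$ be independent and uniform. For $1\le j\le K$, let $\mathbb P_j$ have density $\prod_t(1+\varepsilon\xi_{t,j})$ with respect to $\mathbb P_0$. Under $\mathbb P_j$ the signs remain independent, those of candidate $j$ have mean $\varepsilon$, and the others have mean $0$.

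Put $Z_t=\mathbb E_0[\xi_t\mid Y_t]$. For each fixed $z\in\mathbb R^K$, Hoeffding's lemma gives $\mathbb E_0\exp(\langle z,\xi_t\rangle-\|z\|^2/2)\le1$. As $Z_t$ takes at most $M$ values, Lemma 2.1 yields
$$\tfrac12\mathbb E_0\|Z_t\|^2=\mathbb E_0\bigl[\langle Z_t,\xi_t\rangle-\tfrac12\|Z_t\|^2\bigr]\le\ln M\le K/r.\tag{4}$$
So the numbers $s_j=\sum_t\mathbb E_0[Z_{t,j}^2]$ sum to at most $2nK/r$. Fewer than $K/2$ candidates have $s_j>4n/r$, and fewer than $K/2$ have $\mathbb P_0\{W=j\}>2/K$. Fix a candidate $j$ of neither kind.

The pairs $(\xi_t,Y_t)$ are independent of each other, of the outside ballots, and of the randomization used to choose $W$. Conditioning the density on everything that determines $W$, we get
$$\mathbb P_j\{W=j\}=\mathbb E_0\Bigl[\mathbf 1\{W=j\}\prod_t(1+\varepsilon Z_{t,j})\Bigr].$$
Under $\mathbb P_0$ the variables $Z_{1,j},\dots,Z_{n,j}$ are independent and centered. By the Cauchy–Schwarz inequality,
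$$\mathbb P_j\{W=j\}^2\le\frac2K\prod_t\bigl(1+\varepsilon^2\mathbb E_0[Z_{t,j}^2]\bigr)\le\frac2Ke^{\varepsilon^2s_j}\le\frac2{\sqrt K}<0.27^2.$$

Let $T_\ell=\sum_t\xi_{t,\ell}$, so that $G_\ell=m(n+T_\ell)/2$. By Hoeffding's lemma, Lemma 2.1 applies under $\mathbb P_j$ to $U_\ell=\theta(T_\ell-\mathbb E_jT_\ell)-n\theta^2/2$. With $\theta=\sqrt{2(\ln K)/n}$ it gives
$$\mathbb E_j[T_W]-\varepsilon n\,\mathbb P_j\{W=j\}\le\sqrt{2n\ln K}=\frac{4\varepsilon n}{\sqrt r}\le\frac{\varepsilon n}2.$$
Thus $\mathbb E_j[T_W]\le0.77\,\varepsilon n$, while $\mathbb E_j[T_j]=\varepsilon n$. The average regret under $\mathbb P_j$ is therefore at least $0.115\,m\varepsilon n\ge\frac m{25}\sqrt{rn\ln K}$. $\square$

*Proof of Theorem 3.3.* For (a), take $m=1$ and $n=N$, and let $Y_t$ be the ballot of voter $t$, so that $M=K+1$. The choice $r=K/\ln(K+1)$ satisfies $r\ge64$ and $0.99K\le r\ln K\le K\le8n$. Lemma 3.4 gives regret at least $\sqrt{0.99KN}/25\ge\sqrt{KN}/26$.

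For (b), take $m=\lfloor K/500\rfloor\ge K/1000$, $n=\lfloor N/m\rfloor$ and $r=64$. Let $Y_t$ be the vector of vote counts of block $t$. It takes at most $M=\binom{K+m}m$ values, and
$$\ln M\le m\Bigl(1+\ln\Bigl(1+\frac Km\Bigr)\Bigr)\le\frac K{500}(1+\ln501)<\frac K{64},$$
because the second expression increases with $m$. Since $N/m\ge500\ln K$, we have $n\ge0.99N/m\ge8\ln K$. Lemma 3.4 gives regret at least
$$\frac8{25}\sqrt{0.99\,mN\ln K}\ge\frac{\sqrt{KN\ln K}}{100}.\qquad\square$$

## 4. CONCLUSIONS

The $\Omega(\sqrt{KN})$ lower bound of Auer and Cesa-Bianchi follows from one observation: a block of voters whose size is a small fraction of $K$ will usually miss two hidden candidates altogether. The same observation gives $\Omega(\sqrt{KN/q})$ when each agent has $q$ votes. For single votes, Theorems 2.2 and 3.3 show that the best worst-case regret is $\Theta(\sqrt{KN\ln K})$ when $K\ge768$ and $N\ge K\ln K$. We do not know whether the logarithmic factor can be obtained by an argument as elementary as that of Section 3.1.
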